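# One Auxiliary Coordinate Makes D-Losses Complete for Dependence Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Zheng showed that minimizing a regular D-loss yields features determined by the dependence between two random variables. We study the converse question: which dependence learning algorithms arise in this way? Without smoothness assumptions, we show that a feature learned from a regular D-loss is the Bayes rule of a strictly convex decision problem. As a result, in every dimension some algorithms cannot even be approximated. We then construct an explicit one-dimensional regular D-loss whose local minimizers are minimal sufficient statistics for every pair of finite random variables, whatever the rank of their dependence. Using this loss, we prove that every dependence learning algorithm is obtained exactly by minimizing a regular D-loss with one more coordinate and discarding that coordinate. The loss can be chosen continuous if and only if the algorithm has a σ-compact graph.

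## I. Introduction

Different training objectives often lead to closely related features. For a pair $(X,Y)$, Xu and Zheng [1] explained this through *D-losses*, which do not increase when features are averaged given sufficient statistics. The family covers cross entropy, hinge loss, and common regularizers. They proved that the minimizers of a regular D-loss have the form $(\phi\circ f^*,\psi\circ g^*)$, where $f^*,g^*$ are the maximal correlation functions [2], [3], and only the *adapters* $\phi,\psi$ depend on the loss. The same form characterizes *dependence learning algorithms*, whose outputs are unchanged when the data are replaced by sufficient statistics.

This leaves open how much the family can learn. For a generic distribution, $f^*$ and $g^*$ are injective, so every feature pair has the above form. Moreover, the constructions in [1] obtain minimal sufficient statistics by factorizing a kernel, which takes as many coordinates as the rank of that kernel. Later work has studied information measures computed from sufficient features [4], approximate sufficiency of contrastive features [5], and the low-rank factors selected by particular divergences [6]. The expressive power of a loss class has been studied in property elicitation [7]–[9], for losses that score one prediction at a time. There, one extra coordinate suffices to report a Bayes risk [7], but a convex loss needs $n-1$ coordinates to recover an arbitrary posterior on $n$ labels [8], [9].

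In this paper, we ask whether every dependence learning algorithm comes from a regular D-loss. The answer is negative in the same dimension (Section III) and positive with one auxiliary coordinate (Section V). A single loss serves all distributions on all finite alphabets. The key step is a scalar D-loss that never merges symbols with different posteriors (Section IV). It reduces the dimension needed for learning minimal sufficient statistics from the rank of the dependence to one.

## II. Notations and Preliminaries

### A. Sources and Sufficient Statistics

A *source* is a pair $(X,Y)$ on finite alphabets $\mathcal X,\mathcal Y$ with positive marginals. A $k$-dimensional feature pair consists of $f\colon\mathcal X\to\mathbb R^k$ and $g\colon\mathcal Y\to\mathbb R^k$. We use $|\cdot|$ for the Euclidean norm, and write $f|_s(x)\triangleq\mathbb E[f(X)\mid s(X)=s(x)]$.

The canonical dependence kernel has the singular value decomposition [2], [3]
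$$
\mathfrak i(x,y)\triangleq\frac{P_{X,Y}(x,y)}{P_X(x)P_Y(y)}-1=\sum_{i=1}^K\sigma_if_i^*(x)g_i^*(y),
$$
with $\sigma_1\ge\dots\ge\sigma_K>0$. Let $f^*=(f_1^*,\dots,f_K^*)$, and define $g^*$ similarly. The posterior $P_{Y|X=x}$ is an affine function of $f^*(x)$. We compare posteriors by
$$
d(x,x')^2\triangleq\mathbb E\big[(\mathfrak i(x,Y)-\mathfrak i(x',Y))^2\big].
$$
A statistic $s(X)$ is *sufficient* if $s(x)=s(x')$ implies $d(x,x')=0$, and *minimal sufficient* if the two conditions are equivalent. The definitions for $t(Y)$ are symmetric.

If $s(X)$ and $t(Y)$ are sufficient, passing to them preserves the values of $\mathfrak i$, and $X-s(X)-t(Y)-Y$ is a Markov chain [4, Proposition 1]. Hence
$$
\begin{aligned}
\mathbb E[(f(X),g(Y))\mid s(X),t(Y)]&=(f|_s(X),g|_t(Y)),\\
\mathbb E[f(X)g^{\mathrm T}(Y)]&=\mathbb E[f|_s(X)\,g|_t^{\mathrm T}(Y)].
\end{aligned}\tag{1}
$$

### B. Dependence Learning Algorithms and D-Losses

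We recall two definitions from [1]. Since minimizers need not be unique, we allow algorithms to be set-valued.

**Definition 1.** A $k$-dimensional *dependence learning algorithm* assigns to each source a nonempty set $\mathsf{alg}(X,Y)$ of $k$-dimensional feature pairs, determined by $P_{X,Y}$, such that for all sufficient $s(X),t(Y)$,
$$
\mathsf{alg}(X,Y)=\{(\phi\circ s,\psi\circ t):(\phi,\psi)\in\mathsf{alg}(s(X),t(Y))\}.\tag{2}
$$

**Definition 2.** A $k$-dimensional *D-loss* assigns a value $L(f,g)\in\mathbb R\cup\{\infty\}$ to each $k$-dimensional feature pair on each source, such that

1. $L(f,g)$ depends only on the joint law of $(f(X),g(Y))$;
2. $L(f|_s,g|_t)\le L(f,g)$ for all sufficient $s(X),t(Y)$.

It is *regular* if the inequality is strict whenever $L(f,g)<\infty$ and $(f|_s,g|_t)\ne(f,g)$.

We equip finitely supported laws with the quadratic Wasserstein distance. A real-valued loss is called *continuous* if it is a continuous function of the feature law. On fixed alphabets, such a loss is jointly continuous in $(P_{X,Y},f,g)$.

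### C. Convexity Tools

**Fact 1** (Strassen [10]). For finitely supported laws $\mu,\nu$ on $\mathbb R^n$, we have $\mathbb E_\mu[\gamma]\le\mathbb E_\nu[\gamma]$ for all convex $\gamma$ if and only if there exist $Z\sim\mu$ and $Z'\sim\nu$ with $\mathbb E[Z'\mid Z]=Z$. We then write $\mu\le_{\rm cx}\nu$.

**Fact 2** (Conjugacy [11, Chapter E]). Suppose $\Omega$ is differentiable on a Euclidean space and $\Omega-\frac14\|\cdot\|^2$ is convex. Then $R(f)=\max_h\{\langle f,h\rangle-\Omega(h)\}$ is finite and strictly convex, and $\|\cdot\|^2-R$ is convex. For each $h$, the function $R(f)-\langle f,h\rangle$ has the unique minimizer $f=\nabla\Omega(h)$, with value $-\Omega(h)$.

**Fact 3** (Motzkin; see [12, Chapter 7]). If the system $Az>0$, $Bz=0$ has no solution, then $\lambda^{\mathrm T}A+b^{\mathrm T}B=0$ for some $b$ and some nonzero $\lambda\ge0$.

## III. D-Losses and Convex Bayes Rules

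### A. Characterization of Learned Features

A D-loss can be nonconvex, discontinuous, and nonlinear in the distribution. Nevertheless, its minimizers solve ordinary convex decision problems.

**Definition 3.** Given $V=g(Y)$, we call $f$ a *convex Bayes rule for $V$* if there are strictly convex functions $\ell_v\colon\mathbb R^k\to\mathbb R$ such that, for all $x\in\mathcal X$,
$$
f(x)=\arg\min_u\,\mathbb E[\ell_V(u)\mid X=x].
$$

**Theorem 1.** *For a feature pair $(f,g)$ on a given source, the following are equivalent:*

1. *$f$ is a convex Bayes rule for $g(Y)$;*
2. *$f$ minimizes $L(\cdot,g)$ for some real-valued regular D-loss $L$;*
3. *$f$ locally minimizes $L(\cdot,g)$, with finite value, for some regular D-loss $L$.*

*If they fail, there are features $f'$ arbitrarily close to $f$ such that $L(f',g)<L(f,g)$ simultaneously for all regular D-losses that are finite at $(f,g)$.*

The proof uses linear inequalities of the kind introduced by Afriat [13].

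*Proof.* Let $V=g(Y)$, and let $\mathcal U,\mathcal V$ be the ranges of $f,g$. Suppose 1) holds. For $\beta>0$, the function
$$
\gamma(u,w)=\max_{v\in\mathcal V}\big\{\ell_v(u)-\beta|w-v|^2+(\beta+1)|w|^2\big\}
$$
is strictly convex. From (1) and Jensen's inequality, $\mathbb E[\gamma(f(X),g(Y))]$ defines a regular D-loss $L$. Every $f'$ satisfies
$$
L(f',g)\ge\mathbb E[\ell_V(f'(X))]+(\beta+1)\mathbb E|V|^2,
$$
with equality at $f'=f$ when $\beta$ is large. This proves 2), which implies 3).

It remains to prove the last claim when 1) fails, since that claim excludes 3). Let $q(x,v)=\mathbb P\{X=x,V=v\}$. Below, $(x,v)$ ranges over pairs with $q(x,v)>0$. Consider the following system in the unknowns $\theta_{u,v}\in\mathbb R$ and $a_{x,v}\in\mathbb R^k$:
$$
\begin{aligned}
\theta_{u,v}-\theta_{f(x),v}-a_{x,v}^{\mathrm T}(u-f(x))&>0&&\text{for all }(x,v)\text{ and }u\in\mathcal U\setminus\{f(x)\},\\
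\textstyle\sum_vq(x,v)a_{x,v}&=0&&\text{for all }x.
\end{aligned}\tag{3}
$$
If (3) has a solution, define the strictly convex functions
$$
\ell_v(u)=\max_{x:\,q(x,v)>0}\big\{\theta_{f(x),v}+a_{x,v}^{\mathrm T}(u-f(x))+\epsilon|u-f(x)|^2\big\}.
$$
For small $\epsilon>0$, the term indexed by $x$ attains the maximum at $u=f(x)$. Thus $a_{x,v}$ is a subgradient of $\ell_v$ at $f(x)$, and the second line of (3) gives 1).

Therefore, (3) has no solution. Fact 3 gives multipliers $\lambda_{x,v,u}\ge0$, not all zero, and $b(x)\in\mathbb R^k$. Set $\lambda_{x,v,f(x)}=0$. Comparing the coefficients of $a_{x,v}$ and $\theta_{u,v}$, we obtain
$$
\sum_u\lambda_{x,v,u}(u-f(x))=q(x,v)b(x),\qquad
\sum_x\lambda_{x,v,u}=\sum_{x:\,f(x)=u}\ \sum_{u'}\lambda_{x,v,u'}.\tag{4}
$$
We can scale $(\lambda,b)$ so that $b$ is arbitrarily small and $\sum_u\lambda_{x,v,u}<q(x,v)$.

Given $(X,V)=(x,v)$, let $U$ take each value $u\ne f(x)$ with probability $\lambda_{x,v,u}/q(x,v)$, and the value $f(x)$ otherwise. The first identity in (4) gives $\mathbb E[U\mid X,V]=f'(X)$, where $f'=f+b$. The second shows that $(U,V)$ has the law of $(f(X),g(Y))$. In addition, $U$ is not a function of $(X,V)$, because $\lambda\ne0$.

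Finally, consider the source $((U,X,V),V)$ with features $U$ and $V$. The statistics $(X,V)$ and $V$ are sufficient for this source. Averaging given them turns $(U,V)$ into $(f'(X),V)$, so regularity gives $L(f',g)<L(f,g)$. ∎

### B. Restrictions on Feature Adapters

Theorem 1 constrains the adapter even when $f^*$ is injective.

**Corollary 1.** *Suppose $(f,g)$ locally minimizes a regular D-loss with finite value. Then the convex hulls of the sets $\{f^*(x):f(x)=u\}$ are pairwise disjoint. If $k=1$, the sets $\{f^*(x):f(x)\le\tau\}$ and $\{f^*(x):f(x)>\tau\}$ also have disjoint convex hulls for every $\tau$.*

*Proof.* The strictly convex function $\mathbb E[\ell_V(\cdot)\mid X=x]$ depends affinely on $f^*(x)$. A point common to two hulls therefore gives one function that is a mixture from each of the two groups. However, a mixture of strictly convex functions minimized at $u$ is minimized only at $u$. For $k=1$, the minimizer of a mixture lies between the smallest and largest minimizers of its components. ∎

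The next result shows that the converse question has a negative answer in the same dimension, even approximately.

**Proposition 1.** *For every $k\ge1$, there is a single-valued $k$-dimensional dependence learning algorithm, continuous in $P_{X,Y}$, with the following property. On some source of rank one, its output $f$ has a neighborhood containing no $f'$ such that $(f',g')$, for some $g'$, locally minimizes a $k$-dimensional regular D-loss with finite value.*

*Proof.* Let $\Phi\colon\mathbb R\to\mathbb R^k$ be a polynomial curve. The algorithm with outputs
$$
f(x)=\Phi\big(\mathbb E[\mathfrak i(x,Y)^2]\big),\qquad g(y)=\Phi\big(\mathbb E[\mathfrak i(X,y)^2]\big)
$$
is continuous and satisfies (2).

Take $X$ uniform on $\{1,\dots,k+2\}$ and $Y\in\{0,1\}$, with $\mathbb P\{Y=1\mid X=i\}=\pi_i$. Choose $0<\pi_1<\dots<\pi_{k+2}<1$ so that the distances from their average $\bar\pi$ are distinct. Then the numbers $\mathbb E[\mathfrak i(i,Y)^2]=(\pi_i-\bar\pi)^2/(\bar\pi(1-\bar\pi))$ are distinct. By interpolation, choose $\Phi$ so that $f(k+2)$ is interior to a nondegenerate simplex with vertices $f(1),\dots,f(k+1)$. All $f'$ near $f$ share this property.

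Suppose such an $f'$ is a convex Bayes rule for $g'(Y)$. Then $f'(i)$ minimizes $r_i\ell_{g'(0)}+\ell_{g'(1)}$, where $r_i=(1-\pi_i)/\pi_i$ is strictly decreasing in $i$. Adding the optimality inequalities for $i$ and $k+2$ gives
$$
\ell_{g'(0)}(f'(i))\le\ell_{g'(0)}(f'(k+2)),\qquad i\le k+1.
$$
This contradicts strict convexity. The claim follows from Theorem 1. ∎

## IV. Minimal Sufficiency in One Dimension

For a given source, almost every linear combination of $f_1^*,\dots,f_K^*$ is minimal sufficient. The difficulty is to find one D-loss that avoids the exceptional cases on all sources.

For example, the $k$-dimensional H-score [3] learns the top $k$ modes. Consider $k+1$ independent pairs of uniform bits with correlations $\rho_1>\dots>\rho_{k+1}>\rho_1^2$. The top $k$ modes are the first $k$ bits, so the last bit is lost.

### A. A Scalar D-Loss

Fix $\alpha\in(0,1)$ and let $p=1+\alpha$. For scalar functions on $\mathcal X$, we use the inner product $\langle f,h\rangle=\mathbb E[f(X)h(X)]$ and its norm $\|\cdot\|$. With $X'$ an independent copy of $X$, define
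$$
\Omega(h)\triangleq\frac14\|h\|^2+\frac1{2p}\,\mathbb E|h(X)-h(X')|^p,\qquad
R(f)\triangleq\max_h\{\langle f,h\rangle-\Omega(h)\}.
$$
We use the same notation on $\mathcal Y$. Our loss is
$$
L_0(f,g)\triangleq-\mathbb E[f(X)g(Y)]+R(f)+R(g).\tag{5}
$$
Fact 2 applies to $\Omega$. With $J(z)=\operatorname{sgn}(z)|z|^\alpha$, the gradient is
$$
\nabla\Omega(h)(x)=\tfrac12h(x)+\mathbb E[J(h(x)-h(X'))].\tag{6}
$$

**Property 1.** *The functional $R$ satisfies the following.*

1. *$R(f)$ depends only on the law of $f(X)$.*
2. *For every $s$, we have $R(f|_s)\le R(f)$, with equality only if $f|_s=f$.*
3. *$|R(f)-R(f')|\le4\max\{\|f\|,\|f'\|\}\,\|f-f'\|$.*
4. *$R(0)=0$ and $R(f)\ge\frac23\|f\|^2-C$, where $C$ depends only on $\alpha$.*

*Proof.* Jensen's inequality gives $\Omega(h|_s)\le\Omega(h)$. If $f$ is a function of $s$, then $\langle f,h\rangle=\langle f,h|_s\rangle$, so the maximum defining $R(f)$ can be restricted to functions of $s$. Taking $s=f$ proves 1).

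For such functions $h$, we have $\langle f|_s,h\rangle=\langle f,h\rangle$ for every $f$. This gives the inequality in 2). If $f\ne f|_s$, we apply it to the midpoint and use strict convexity:
$$
R(f|_s)\le R\big(\tfrac12(f+f|_s)\big)<\tfrac12\big(R(f)+R(f|_s)\big).
$$

The maximizer $h$ for $f$ satisfies $\langle f,h\rangle\ge\Omega(h)\ge\frac14\|h\|^2$, so $\|h\|\le4\|f\|$. Then 3) follows from $R(f)-R(f')\le\langle f-f',h\rangle$ and symmetry.

Finally, $C=\sup_z\{|z|^p/(2p)-z^2/16\}$ is finite, and $0\le\Omega(h)\le\frac38\|h\|^2+C$. Taking conjugates and using $\Omega(0)=0$ gives 4). ∎

### B. Separation of Symbols

If two distinguishable symbols share a value of $f$, perturbing $g$ by $\tau$ separates them. The loss gains order $\tau^p$ and pays only order $\tau^2$. A related mechanism prevents coincident points at local minima in multidimensional scaling, as shown by de Leeuw [14].

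**Theorem 2.** *The loss $L_0$ is a regular D-loss and attains its minimum on every source. At every local minimizer $(f,g)$, both $f(X)$ and $g(Y)$ have mean zero and are minimal sufficient. Moreover, for all $x,x'\in\mathcal X$,*
$$
|f(x)-f(x')|\ge\big(P_X(x)+P_X(x')\big)\Big(\frac\alpha2P_X(x)P_X(x')\,d(x,x')^2\Big)^{\frac\alpha{1-\alpha}},\tag{7}
$$
*and the symmetric bound holds for $g$.*

*Proof.* From (1) and Property 1, $L_0$ is a regular D-loss. It is continuous in $(f,g)$ and satisfies $L_0(f,g)\ge\frac16(\|f\|^2+\|g\|^2)-2C$. Since $L_0(0,0)=0$, global minimizers exist and obey
$$
\|f\|^2+\|g\|^2\le12C.\tag{8}
$$

Let $(f,g)$ be a local minimizer. Write $(Tg)(x)=\mathbb E[g(Y)\mid X=x]$ and $h=Tg$. As $L_0(\cdot,g)$ is convex, Fact 2 gives $f=\nabla\Omega(h)$. Since $J$ is odd, (6) yields $\mathbb E[f(X)]=\frac12\mathbb E[g(Y)]$. The symmetric relation also holds, so both means vanish. If $d(x,x')=0$, then $h(x)=h(x')$, and thus $f(x)=f(x')$. It remains to prove (7) when $d\triangleq d(x,x')>0$, which also gives sufficiency.

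The map $g'\mapsto\nabla\Omega(Tg')$ is continuous. Hence $g$ locally minimizes
$$
g'\mapsto L_0(\nabla\Omega(Tg'),g')=R(g')-\Omega(Tg').
$$
For any $\delta\colon\mathcal Y\to\mathbb R$ and small $\tau>0$, it follows that
$$
\begin{aligned}
&\Omega(h+\tau T\delta)+\Omega(h-\tau T\delta)-2\Omega(h)\\
&\qquad\le R(g+\tau\delta)+R(g-\tau\delta)-2R(g)\le2\tau^2\|\delta\|^2,
\end{aligned}\tag{9}
$$
where the last step uses the convexity of $\|\cdot\|^2-R$.

Choose $\delta(y)=(\mathfrak i(x,y)-\mathfrak i(x',y))/d^2$. Then $\|\delta\|^2=d^{-2}$ and $(T\delta)(x)-(T\delta)(x')=1$. Each summand of $\Omega$ is convex, so it contributes a nonnegative amount to the left side of (9). Keeping only the summands indexed by $(x,x')$ and $(x',x)$, and writing $\Delta=h(x)-h(x')$, we obtain
$$
\frac{P_X(x)P_X(x')}{p}\big(|\Delta+\tau|^p+|\Delta-\tau|^p-2|\Delta|^p\big)\le\frac{2\tau^2}{d^2}.
$$
Since $p<2$, this excludes $\Delta=0$. Dividing by $\tau^2$ and letting $\tau\to0$ gives
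$$
|\Delta|^{1-\alpha}\ge\frac\alpha2P_X(x)P_X(x')\,d^2.\tag{10}
$$

Assume without loss of generality that $\Delta>0$. The difference $J(h(x)-h(X'))-J(h(x')-h(X'))$ is nonnegative, and it equals $\Delta^\alpha$ when $X'\in\{x,x'\}$. From (6), we have $f(x)-f(x')\ge(P_X(x)+P_X(x'))\Delta^\alpha$. Combining this with (10) proves (7). ∎

**Remark 1.** Suppose $X$ is uniform on $n$ symbols whose distances $d$ are bounded below. Then (7) gives gaps of order at least $n^{-(1+\alpha)/(1-\alpha)}$. Any scalar feature with bounded second moment has half of its values in a bounded interval, and thus has a gap of size $O(1/n)$. The exponent therefore approaches the best possible one as $\alpha\to0$.

**Remark 2.** The dimension bounds of [8], [9] concern a fixed convex loss that must distinguish all posteriors in a simplex. They do not apply here, because $g$ adapts to the finitely many posteriors present in the source.

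## V. Completeness of the D-Loss Family

At a minimizer of $L_0$, the law of the two scalar features determines the source up to sufficiency. A loss that sees this law can therefore identify what a given algorithm should output. We will penalize deviations from that output while preserving the D-loss property.

### A. Monotone Functionals of Feature Laws

We consider finitely supported laws $\mu$ of $Z=((U_0,\bar U),(V_0,\bar V))$, where $U_0,V_0\in\mathbb R$ and $\bar U,\bar V\in\mathbb R^k$. Define
$$
\rho(\mu)\triangleq\mathbb E_\mu[U_0V_0],\qquad M(\mu)\triangleq\mathbb E_\mu|Z|^2,
$$
and let $F_0(\mu)$ be the value of $L_0$ on $(U_0,V_0)$. We write $\mu\preceq\nu$ if $\mu\le_{\rm cx}\nu$ and $\rho(\mu)=\rho(\nu)$, and $\mu\prec\nu$ if in addition $\mu\ne\nu$. Monotonicity will always refer to this order. From Fact 1, $M$ is strictly increasing.

By (1), averaging features given sufficient statistics lowers their law in this order. If the features change, then $M$ drops, so the law changes too. Therefore, *every strictly increasing functional of $\mu$ is a regular D-loss.*

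We call $\nu$ a *graph law* if, under $\nu$, $\bar U$ is a function of $U_0$ and $\bar V$ is a function of $V_0$.

**Property 2.** *The functional $F_0$ is nondecreasing. If $\mu\prec\nu$ and $\nu$ is a graph law, then $F_0(\mu)<F_0(\nu)$.*

*Proof.* Given $\mu\preceq\nu$, take the coupling $(Z,Z')$ of Fact 1. Applying Property 1 on the alphabet of $(Z,Z')$, with $s=Z$, gives $F_0(\mu)\le F_0(\nu)$. Equality forces $U_0'=U_0$ and $V_0'=V_0$. If $\nu$ is a graph law, $Z'$ is then a function of $Z$, so $Z'=\mathbb E[Z'\mid Z]=Z$. ∎

The next construction combines an Afriat-type minimum formula [13] with the idea of monotone extension [15]; see [16] for related results in revealed preference theory.

**Proposition 2.** *For each nonempty compact set $\mathcal K$ of graph laws, there is a real-valued, strictly increasing functional $F_{\mathcal K}$, Lipschitz on bounded sets, such that $F_{\mathcal K}\ge F_0$, with equality exactly on $\mathcal K$.*

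*Proof.* Let
$$
D(\mu,\nu)\triangleq\sup_\gamma\big(\mathbb E_\mu[\gamma]-\mathbb E_\nu[\gamma]\big)+|\rho(\mu)-\rho(\nu)|,
$$
where $\gamma$ ranges over convex 1-Lipschitz functions. Then $D$ is nonnegative, and nondecreasing in $\mu$. On a finite set, any convex function agrees with a maximum of finitely many affine functions. Hence $D(\mu,\nu)=0$ if and only if $\mu\preceq\nu$.

The functionals $\rho,M,D,F_0$ are Lipschitz on bounded sets. To see this, couple two laws optimally and use the Cauchy–Schwarz inequality, together with Property 1 for $F_0$.

For $n\ge1$, define
$$
F_n(\mu)\triangleq\min_{\nu\in\mathcal K}\Big\{F_0(\nu)+nD(\mu,\nu)+\frac{M(\mu)-M(\nu)}n\Big\},\qquad
F_{\mathcal K}\triangleq\sum_{n\ge1}2^{-n}\max\{F_0,F_n\}.\tag{11}
$$
On each bounded set, the values and the Lipschitz constant of $F_n$ are $O(n)$. Thus $F_{\mathcal K}$ is finite and Lipschitz on bounded sets, and $F_{\mathcal K}\ge F_0$.

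We next determine where equality holds. If $\mu\in\mathcal K$, taking $\nu=\mu$ gives $F_n(\mu)\le F_0(\mu)$ for all $n$. Conversely, suppose $F_n(\mu)\le F_0(\mu)$ for all $n$, and let $\nu_n$ attain the minimum in (11). Since $F_0$ and $M$ are bounded on $\mathcal K$, we have
$$
D(\mu,\nu_n)\to0,\qquad\limsup_nF_0(\nu_n)\le F_0(\mu).
$$
A subsequential limit $\nu\in\mathcal K$ then satisfies $\mu\preceq\nu$ and $F_0(\nu)\le F_0(\mu)$. Property 2 gives $\mu=\nu\in\mathcal K$.

Finally, let $\mu\prec\mu'$. Each $F_n$ with $n\ge1$ is strictly increasing, since $F_n-M/n$ is nondecreasing. Hence no summand of $F_{\mathcal K}$ decreases from $\mu$ to $\mu'$, and it suffices to find one that increases.

If $\mu'\in\mathcal K$, then $F_0(\mu)<F_0(\mu')$ by Property 2, so all summands increase. Otherwise, $F_n(\mu')>F_0(\mu')$ for some $n$. For this $n$, $F_n(\mu')$ exceeds both $F_0(\mu)$ and $F_n(\mu)$, so the $n$-th summand increases. ∎

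### B. Realization With One Auxiliary Coordinate

**Definition 4.** A $(k+1)$-dimensional loss $L$ *realizes* a $k$-dimensional algorithm $\mathsf{alg}$ if, on every source,
$$
\mathsf{alg}(X,Y)=\big\{(f,g):((f_0,f),(g_0,g))\text{ minimizes }L\text{ for some scalar }f_0,g_0\big\}.
$$

For fixed alphabets, the *graph* of $\mathsf{alg}$ is the subset $\{(P_{X,Y},f,g):(f,g)\in\mathsf{alg}(X,Y)\}$ of a Euclidean space. We say that $\mathsf{alg}$ has a *σ-compact graph* if each such set is a countable union of compact sets. This covers algorithms that are continuous in $P_{X,Y}$, as well as those with relatively closed or semialgebraic graphs.

**Theorem 3.** *Let $\mathsf{alg}$ be a $k$-dimensional dependence learning algorithm. Then,*

1. *some real-valued $(k+1)$-dimensional regular D-loss realizes $\mathsf{alg}$;*
2. *this loss can be chosen continuous if and only if $\mathsf{alg}$ has a σ-compact graph, in which case it can be chosen Lipschitz on bounded sets.*

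*For every $k$, there are continuous algorithms for which the auxiliary coordinate cannot be omitted.*

*Proof.* The last claim is Proposition 1. For the others, let $\mathcal G$ collect the laws of
$$
\big((f_0(X),f(X)),(g_0(Y),g(Y))\big)
$$
over all sources, all minimizers $(f_0,g_0)$ of $L_0$, and all $(f,g)\in\mathsf{alg}(X,Y)$. From Theorem 2 and (2), each law in $\mathcal G$ satisfies $\mathbb E[U_0]=0$ and
$$
\bar U=\phi(U_0),\quad\bar V=\psi(V_0)\qquad\text{for some }(\phi,\psi)\in\mathsf{alg}(U_0,V_0).\tag{12}
$$
In particular, $\mathcal G$ consists of graph laws.

The set $\mathcal G$ need not be compact, so we use the mean of $U_0$ to select a compact part of it. Let $m(\mu)=\mathbb E_\mu[U_0]$, and let $\mu^\circ$ be the law obtained by replacing $U_0$ with $U_0-m(\mu)$. The convex order preserves means, and $\rho(\mu^\circ)=\rho(\mu)-m(\mu)\mathbb E_\mu[V_0]$. Therefore,
$$
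\mu\prec\nu\quad\Longrightarrow\quad m(\mu)=m(\nu)\ \text{ and }\ \mu^\circ\prec\nu^\circ.\tag{13}
$$

We begin with the first claim. There are only continuum many finitely supported laws, so there is a surjection $c\mapsto\nu_c$ from $\mathbb R$ onto $\mathcal G$. Define $L$ by the functional
$$
F(\mu)\triangleq F_{\{\nu_{m(\mu)}\}}(\mu^\circ).\tag{14}
$$
From (13) and Proposition 2, $F$ is strictly increasing, and thus $L$ is a regular D-loss.

Fix a source. Any features $((f_0,f),(g_0,g))$ with law $\mu$ satisfy
$$
F(\mu)\ge F_0(\mu^\circ)=L_0(f_0-m(\mu),g_0)\ge\min L_0,\tag{15}
$$
and equality in the first step requires $\mu^\circ\in\mathcal G$.

Given $(f,g)\in\mathsf{alg}(X,Y)$, adjoin a minimizer $(f_0,g_0)$ of $L_0$. The resulting law equals $\nu_c$ for some $c$. After replacing $f_0$ with $f_0+c$, equality holds throughout (15). Thus $\min L=\min L_0$, and every output of $\mathsf{alg}$ extends to a minimizer of $L$.

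Conversely, every minimizer of $L$ attains equality throughout (15). Then $s=f_0-m(\mu)$ and $t=g_0$ minimize $L_0$, so they are sufficient by Theorem 2. Since $\mu^\circ\in\mathcal G$, (12) gives $(f,g)=(\phi\circ s,\psi\circ t)$ with $(\phi,\psi)\in\mathsf{alg}(s(X),t(Y))$. From (2), we obtain $(f,g)\in\mathsf{alg}(X,Y)$.

For the second claim, suppose $\mathsf{alg}$ has a σ-compact graph. Given a compact subset $\mathcal C$ of the graph on fixed alphabets, consider
$$
\{(P,f,g,f_0,g_0):(P,f,g)\in\mathcal C,\ (f_0,g_0)\text{ minimizes }L_0\text{ under }P\}.
$$
This set is closed because $L_0$ is continuous. It is bounded by (8), because the marginal probabilities are bounded away from zero on $\mathcal C$. Hence the corresponding set of feature laws is compact.

Up to relabeling, there are countably many pairs of alphabets. We can therefore write $\mathcal G=\bigcup_{j\in\mathbb Z}\mathcal K_j$, with each $\mathcal K_j$ nonempty and compact. Replace (14) by
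$$
F(\mu)\triangleq\sum_{j\in\mathbb Z}\max\{0,\,1-|m(\mu)-j|\}\;F_{\mathcal K_j}(\mu^\circ).\tag{16}
$$
The weights sum to one, so $F$ is strictly increasing by (13). On each bounded set only finitely many terms occur, and $F$ is Lipschitz there. Moreover, (15) still holds, and equality in its first step still requires $\mu^\circ\in\mathcal G$. The preceding argument applies, with $c$ now chosen as an integer such that $\mathcal K_c$ contains the desired law.

Finally, suppose a continuous loss realizes $\mathsf{alg}$. On fixed alphabets, the tuples consisting of a distribution and a minimizer form a relatively closed subset of a σ-compact space, and hence a σ-compact set. The graph of $\mathsf{alg}$ is a projection of this set, so it is σ-compact. ∎

**Example 1.** Fix $j\ge1$. Let $\mathsf{alg}$ output all pairs of unit-norm singular functions of $\mathfrak i$ with singular value $\sigma_j$, or $(0,0)$ if $K<j$. This algorithm satisfies (2) and has a semialgebraic graph. Hence a continuous two-dimensional regular D-loss learns the $j$-th mode on every source. In comparison, the nested H-score [3] uses $j$ coordinates to reach that mode.

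## VI. Learning With a Scalar Interface

### A. Scalar Features as Adapter Inputs

The adapter design of [1] uses the $K$-dimensional features $f^*(X),g^*(Y)$ as its interface. By Theorem 2 and (2), any local minimizer of $L_0$ can take their place: every output of every dependence learning algorithm factors through these two scalars.

Exact minimization of (5) over one feature has the closed form
$$
f\leftarrow\nabla\Omega\big(\mathbb E[g(Y)\mid X=\cdot\,]\big),
$$
with a symmetric update for $g$. By (6), this is a step of the alternating conditional expectations method [17], followed by a smoothed rank transform. The updates never increase $L_0$. We do not claim that they always reach a local minimizer; for instance, $(0,0)$ is a fixed point.

### B. Adapters With Nonconvex Constraints

In [1], feature constraints are incorporated into D-losses when the constraint set is convex. With the auxiliary coordinate, we can also treat sets such as spheres and finite codebooks.

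**Corollary 2.** *Let $\mathcal A,\mathcal B\subset\mathbb R^k$ be nonempty and compact, and let $\Lambda$ be any continuous functional of the feature law. Consider the algorithm that minimizes $\Lambda(\phi\circ f^*,\psi\circ g^*)$ over adapters with values in $\mathcal A$ and $\mathcal B$, respectively. It is realized by a continuous $(k+1)$-dimensional regular D-loss.*

*Proof.* Minimizers exist by compactness. The minimal sufficient partitions of a sufficient pair $(s(X),t(Y))$ pull back to those of $(X,Y)$, so (2) holds.

On fixed alphabets, group the distributions by their minimal sufficient partitions. This gives finitely many semialgebraic, and hence σ-compact, classes. Within each class the feasible set is fixed, so the graph is relatively closed. The claim follows from Theorem 3. ∎

These results describe what D-losses can express on finite alphabets. The losses (14) and (16) are built from the target algorithm and do not provide a faster way to run it. In contrast, the scalar loss (5) is explicit and is the same for all algorithms.
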